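# A Short Proof of the Approximation Guarantee of Pareto Optimization with Recombination

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset selection asks for at most $k$ out of $n$ items that maximize a given objective. For normalized monotone objectives, Qian, Bian, and Feng (2020) proved that the evolutionary algorithm PORSS reaches a $(1-e^{-\gamma})$-approximation in $O(k^3n)$ expected iterations, where $\gamma$ is the minimum submodularity ratio over sets of size $k-1$. In this paper, we give a shorter, self-contained proof of this theorem, for both one-point and uniform recombination, with the bound $4ek^3n$. The proof follows one marked solution and needs neither a progress measure on the population nor intermediate approximation targets. A separate argument with the same marking gives the bound $4ek^2n\log_2(4ek/\gamma^2)$ whenever $\gamma>0$.

## Introduction

Choosing a few items to maximize a set function is the task behind maximum coverage, sparse regression and feature selection. For monotone objectives, the greedy algorithm achieves the ratio $1-1/e$ in the submodular case (Nemhauser, Wolsey, and Fisher 1978), and $1-e^{-\gamma}$ in terms of the submodularity ratio $\gamma$ (Das and Kempe 2011).

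Pareto optimization treats the subset size as a second objective and evolves a population of trade-offs. Friedrich and Neumann (2015) and Qian, Yu, and Zhou (2015) showed that it matches the greedy guarantee in polynomial expected time using mutation alone. The algorithm of the latter paper is called POSS. Qian, Bian, and Feng (2020) added recombination, obtaining PORSS, and their Theorem 1 shows that the guarantee survives.

These proofs share one scheme, which also appears in recent work (Wigney and Neumann 2026). They set an approximation target for each size $j$ and measure the population by the largest $j$ whose target is met, usually written $J_{\max}$. They then show that $J_{\max}$ cannot fall, that a greedy offspring meets the next target, and that this offspring is accepted. Crawford (2021) instead counts favorable mutations. For monotone submodular objectives and mutation alone, she obtains a faster bound for the weaker goal of a $(1-\epsilon)(1-1/e)$-approximation in expectation.

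In this paper, we prove the theorem of Qian, Bian, and Feng by marking one solution and letting the mark pass to solutions that are no larger and no worse. The argument is the same whether an offspring is accepted or rejected. Thus $J_{\max}$, its targets, its monotonicity and the acceptance argument all drop out. What remains is the classical greedy inequality and the usual probability of a one-bit mutation, both proved below. We then show that a more permissive rule for moving the mark saves a factor of order $k/\log k$ when $\gamma$ is at least inverse polynomial in $k$.

The marking device is not ours: Wietheger and Doerr (2024), for example, use it on many-objective benchmarks. The closest earlier argument is Crawford's, from which we take the ideas of counting favorable mutations and, for the second bound, of averaging over the items of an optimal solution.

## Subset Selection

Let $V$ be a set of $n$ items and let $1\le k\le n$. We identify subsets of $V$ with vectors in $\{0,1\}^n$. Throughout, $f:2^V\to\mathbb R$ is monotone, i.e., $f(x)\le f(y)$ for $x\subseteq y$, and normalized, i.e., $f(\emptyset)=0$.

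**Definition 1 (Subset Selection).** *Find $x\subseteq V$ with $|x|\le k$ that maximizes $f(x)$.*

Let $\mathrm{OPT}$ be the optimal value. By monotonicity, we can fix an optimal solution $x^*$ with exactly $k$ items. We call $g(x)=\mathrm{OPT}-f(x)$ the *gap* of $x$.

**Definition 2 (Submodularity Ratio (Das and Kempe 2011)).** *For $S\subseteq V$, reading $0/0$ as $1$, let*

$$\gamma_{S,k}=\min_{L\subseteq S,\ |T|\le k,\ T\cap L=\emptyset}\frac{\sum_{v\in T}\big(f(L\cup\{v\})-f(L)\big)}{f(L\cup T)-f(L)}.$$

We write $\gamma=\min_{|S|=k-1}\gamma_{S,k}$, which is the quantity $\gamma_{\min}$ of Qian, Bian, and Feng (2020). Monotonicity gives $\gamma\ge0$, and a singleton $T$ gives $\gamma\le1$. The pairs $(L,T)$ covered by $\gamma$ are exactly the disjoint pairs with $|L|<k$ and $|T|\le k$.

## The PORSS Algorithm

PORSS minimizes the pair $(f_1(x),|x|)$, where $f_1(x)=-f(x)$ if $|x|<2k$ and $f_1(x)=+\infty$ otherwise. A solution $z$ *weakly dominates* $x$ if it is no worse in both coordinates, and *dominates* $x$ if it is also better in one. For $|x|\le k$, weak domination simply means $|z|\le|x|$ and $g(z)\le g(x)$.

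**Algorithm 1 (PORSS).** Start with the population $P=\{\emptyset\}$. Each iteration does the following.

1. Draw two parents from $P$, uniformly and independently.
2. Recombine them. *One-point* recombination swaps their first $i$ bits, for a uniform $i\in\{1,\dots,n\}$. *Uniform* recombination swaps each bit independently with probability $1/2$.
3. Flip each bit of the two resulting vectors independently with probability $1/n$, giving two offspring.
4. Take the offspring in turn. If no member of $P$ dominates it, delete the members that it weakly dominates and insert it.

When stopped, the algorithm returns the best member of $P$ with at most $k$ items.

## Theoretical Analysis

We first record the two properties of PORSS that we use. Let $p=1/(4ek^2n)$.

**Lemma 1.** *The following hold in every iteration, with either recombination operator.*

*(a) Each old member of $P$, and each offspring, is weakly dominated by a member of the new population.*

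*(b) Given the past, for each $x\in P$ and $v\in V$, the first offspring equals $x$ with bit $v$ flipped with probability at least $p$.*

*Proof.* (a) A solution is rejected or deleted only in favor of one that weakly dominates it, and weak domination is transitive.

(b) The update keeps the members of $P$ incomparable, so their sizes are distinct. By (a), $\emptyset$ stays in $P$, and it dominates all solutions of size at least $2k$. Hence $|P|\le2k$, and both parents equal $x$ with probability at least $1/(4k^2)$. Recombination then changes nothing, and the first mutation flips only bit $v$ with probability $\frac1n(1-\frac1n)^{n-1}\ge\frac1{en}$. □

Theorem 1 is the theorem of Qian, Bian, and Feng (2020), with an explicit constant.

**Theorem 1.** *For any normalized monotone $f$, PORSS with one-point or uniform recombination finds a solution $x$ with $|x|\le k$ and $f(x)\ge(1-e^{-\gamma})\,\mathrm{OPT}$ in at most $4ek^3n$ expected iterations.*

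*Proof.* For $|x|<k$, fix a best solution $x^+$ among those that add one item to $x$. By monotonicity, the definition of $\gamma$, and the choice of $x^+$,

$$\gamma\, g(x)\le\gamma\big(f(x\cup x^*)-f(x)\big)\le\sum_{v\in x^*\setminus x}\big(g(x)-g(x\cup\{v\})\big)\le k\big(g(x)-g(x^+)\big).\tag{1}$$

Thus $g(x^+)\le(1-\gamma/k)\,g(x)$.

Mark the initial solution $\emptyset$. An iteration that starts with the mark on $x$ is a *step* if its first offspring is $x^+$. Using Lemma 1(a), pass the mark to a member of the new population that weakly dominates $x^+$ after a step, and $x$ otherwise. Stop after $k$ steps.

A step increases the size of the marked solution by at most one and multiplies its gap by at most $1-\gamma/k$. Other iterations increase neither. So the size is below $k$ until the last step, after which it is at most $k$ and the gap is at most

$$(1-\gamma/k)^k\,\mathrm{OPT}\le e^{-\gamma}\,\mathrm{OPT}.$$

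By Lemma 1(b), each iteration is a step with probability at least $p$, whatever the past. Hence $k$ steps take at most $k/p=4ek^3n$ iterations in expectation. □

This completes the short proof. By Lemma 1(a), the guarantee also holds for the output at any later time.

Next, we give a separate improvement of the running time. The proof above waits for one particular item and discards the slack between $(1-\gamma/k)^k$ and $e^{-\gamma}$. That slack can pay for steps with other items of $x^*$. The last part of the following proof is the additive drift argument of He and Yao (2001).

**Theorem 2.** *For any normalized monotone $f$ with $\gamma>0$, the expected number of iterations in Theorem 1 is also at most $4ek^2n\log_2(4ek/\gamma^2)$.*

*Proof.* The case $\mathrm{OPT}=0$ is trivial, so scale $f$ to have $\mathrm{OPT}=1$. Let $q=1-\gamma/k$, with $q^0=1$. For $|x|\le j\le k$, define the *score*

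$$s(x,j)=(1+1/k)^j\big(e^{-\gamma}-q^{k-j}g(x)\big).$$

Since $g(x)\ge0$, every score is at most $e^{1-\gamma}$. The inequalities $1-u\le e^{-u-u^2/2}$ and $1-e^{-u}\ge u/2$ on $[0,1]$ give

$$s(\emptyset,0)=e^{-\gamma}-q^k\ge e^{-\gamma}\big(1-e^{-\gamma^2/(2k)}\big)\ge\frac{e^{-\gamma}\gamma^2}{4k}>0.\tag{2}$$

For $j<k$, the first two inequalities in (1) and $|x^*|=k$ give $\sum_{v\in x^*}g(x\cup\{v\})\le kq\,g(x)$. Therefore

$$\sum_{v\in x^*}s(x\cup\{v\},j+1)\ge(k+1)\,s(x,j).\tag{3}$$

Again mark $\emptyset$. Let $x$ be the marked solution and $j$ the number of steps so far. An iteration is now a *step* if its first offspring is $x$ with bit $v$ flipped, for some $v\in x^*$ with $s(x\cup\{v\},j+1)>s(x,j)$. In that case $x\cup\{v\}$ is either the offspring or $x$ itself, so Lemma 1(a) lets us pass the mark to a member that weakly dominates $x\cup\{v\}$. In other iterations, pass it to a member that weakly dominates $x$. Stop when $j=k$. Throughout, $|x|\le j$, and the score never decreases, so it stays positive.

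While $j<k$, put

$$a_v=\max\Big\{0,\ \frac{s(x\cup\{v\},j+1)}{s(x,j)}-1\Big\}\qquad(v\in x^*).$$

By (3), $\sum_v a_v\ge1$. The events in Lemma 1(b) are disjoint for different $v$. Hence, given the past, the expected increase of $\log_2 s$ in one iteration is at least

$$p\sum_{v\in x^*}\log_2(1+a_v)\ \ge\ p\log_2\Big(1+\sum_{v\in x^*}a_v\Big)\ \ge\ p.$$

By (2) and $s\le e^{1-\gamma}$, the total increase of $\log_2 s$ is at most $\log_2(4ek/\gamma^2)$. Let $\tau$ be the iteration of the $k$-th step. Summing over the first $\min\{\tau,t\}$ iterations gives

$$p\cdot\mathbb E[\min\{\tau,t\}]\le\log_2(4ek/\gamma^2),$$

and letting $t\to\infty$ gives the stated bound for $\mathbb E[\tau]$. At time $\tau$ we have $|x|\le k$ and $s(x,k)>0$, that is, $g(x)<e^{-\gamma}$. □

**Remark 1.** *Both proofs use the algorithm only through Lemma 1 and its start at $\emptyset$. We note three consequences.*

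*(1) Both theorems hold for any recombination operator that leaves two identical parents unchanged.*

*(2) If $k\ge2$ and $\gamma\ge k^{-c}$ for a constant $c$, PORSS needs $O(k^2n\log k)$ expected iterations. This includes all monotone submodular objectives, for which $\gamma=1$.*

*(3) POSS draws one parent and only mutates it, so Lemma 1 holds with $p=1/(2ekn)$. This recovers the known bound $2ek^2n$ and, for $\gamma>0$, gives $2ekn\log_2(4ek/\gamma^2)$.*

For comparison, Neumann and Witt (2023) reach a $(1-1/e)$-approximation for monotone submodular objectives in $O(kn\log n)$ iterations with high probability, by changing the parent selection. Theorem 2 leaves the algorithm as it is, and we are not aware of an earlier proof of its bound.

## Conclusion

This paper proves the approximation guarantee of PORSS for normalized monotone objectives by following one marked solution through $k$ greedy steps. The proof retains the approximation ratio, both recombination operators and the $O(k^3n)$ bound of the original. A more permissive marking rule lowers the bound to $O(k^2n\log k)$ when the submodularity ratio is at least inverse polynomial in $k$. We do not know whether this faster bound holds for all values of the ratio.
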